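# Reasoning in Fragments of MBNF: A Classification by Connectives and Modal Nesting

Claude

*Autonomous unpublished manuscript*

## Abstract

Skeptical entailment in propositional MBNF, Lifschitz's logic of minimal belief and negation as failure, was shown by Rosati to be $\Pi_3^p$-complete. We classify every fragment obtained by fixing a finite set of Boolean connectives (with truth constants) and prescribing which sequences of modalities may be nested in the theory. Queries use the same connectives, with any nesting. Entailment in each fragment is either in P or complete for one of coNP, $\Theta_2^p$, $\Pi_2^p$ and $\Pi_3^p$, and an explicit criterion tells which. In particular, $\Pi_3^p$-hardness already holds for theories written with $\wedge$, $\vee$ and $B$ alone, with a query of the form $\neg B\delta$. We also extend the $\Pi_2^p$ upper bound for flat theories to a class of *tame* theories of unbounded depth. Finally, we prove without complexity assumptions that modular translations into tame theories need exponential size.

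## 1. Introduction

The logic MBNF (Lifschitz, 1994) combines a modality $B$ for minimal belief with a modality $not$ for negation as failure. Default theories, autoepistemic theories and disjunctive logic programs can all be written in it. Each of these uses a small part of the language, so the cost of reasoning in the various parts is of interest.

Rosati (1999) proved that entailment in propositional MBNF is $\Pi_3^p$-complete, and that it is $\Pi_2^p$-complete for flat theories, which have no nested modalities. The first lower bound comes from the logic of minimal knowledge of Halpern and Moses (1985). It is due to Donini, Nardi, and Rosati (1997), and is related to earlier results of Eiter and Gottlob (1992). Rosati named two sources of complexity, the nesting of modalities and the objective language, and observed that a tractable objective language also gives a $\Pi_2^p$ upper bound.

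The classification of logics by their connectives goes back to Lewis (1979). It is surveyed by Thomas and Vollmer (2010) for nonmonotonic logics, and by Bezhanishvili, ten Cate, Ganguly, and Meier (2026) for modal logics. The closest result to ours is the classification of autoepistemic logic by Creignou, Meier, Thomas, and Vollmer (2012). We know of no such classification for MBNF.

In this paper we classify MBNF along both of Rosati's dimensions at once (Theorem 4.5). His two completeness results correspond to two rows of our table. Among the other consequences are the following.

- The third level is reached by theories with neither $\neg$ nor $not$, in which a single occurrence of $B$ has further modalities in its scope.
- With unrestricted nesting, entailment is $\Pi_3^p$-complete if the connectives and constants express both $\wedge$ and $\vee$. It is in P if every connective depends on at most one argument, and $\Pi_2^p$-complete in every other case.
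- Exclusive-or gives $\Pi_2^p$-completeness even for flat theories, although the corresponding fragment of autoepistemic logic is tractable.

We also give a $\Pi_2^p$ procedure for *tame* theories, which may have any depth and any objective subformulas. Its analysis shows that nested theories cannot be translated modularly into flat ones, or even tame ones, with less than exponential growth.

Section 2 defines the fragments and Section 3 develops the reasoning methods. Section 4 proves the lower bounds and the classification. Section 5 treats translations, and Section 6 concludes.

## 2. The Logic MBNF and Its Fragments

Let $F$ be a finite set of Boolean functions. The language $\mathcal L(F)$ of *objective* formulas is built from propositional symbols, $\mathsf{true}$, $\mathsf{false}$ and the connectives in $F$. Adding $B$ and $not$ gives $\mathcal L_M(F)$. Theories are finite, formulas are trees, and size is the number of nodes. By a subformula we always mean an occurrence.

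A *modal atom* is a subformula $B\psi$ (a *$B$-atom*) or $not\,\psi$, and $\psi$ is its *scope*. A modal atom of $\chi$ is *strict* if it lies under no other modality of $\chi$. A formula is *subjective* if all its symbols lie under a modality, and *flat* if moreover no modalities are nested.

An *interpretation*, or *world*, is a set of symbols. A *structure* $(I,M_b,M_n)$ consists of a world and two non-empty sets of worlds. Symbols are evaluated at $I$, connectives are classical, and

- $(I,M_b,M_n)\models B\psi$ iff $(J,M_b,M_n)\models\psi$ for all $J\in M_b$;
- $(I,M_b,M_n)\models not\,\psi$ iff $(J,M_b,M_n)\not\models\psi$ for some $J\in M_n$.

We say that $B$ *ranges over* $M_b$ and $not$ over $M_n$. We omit components of a structure that do not affect satisfaction, and write $Mod(\Delta)$ for the set of worlds satisfying the objective formulas $\Delta$.

**Definition 2.1** *A pair $(I,M)$ is a* model *of $\Sigma$ if $(I,M,M)\models\Sigma$ and no structure $(J,M',M)$ with $M'\supsetneq M$ satisfies $\Sigma$. We write $\Sigma\models_{\rm MBNF}\varphi$ if $(I,M,M)\models\varphi$ for all models $(I,M)$ of $\Sigma$.*

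In a model, $M$ is closed under changing the values of symbols absent from $\Sigma$. We may therefore work over any finite alphabet $\mathcal A$ containing the symbols of the theory and the query. In a query, $not$ means $\neg B$; we allow it there because $F$ may lack negation.

Consider words over $\{B,N\}$, where $N$ stands for $not$. A word is *even* or *odd* according to its number of $N$'s, and $u\psi$ is $\psi$ prefixed by the modalities of $u$. Since $M_b$ and $M_n$ are non-empty, every subjective $\psi$ satisfies

$$u\psi\equiv\psi\ \text{ for even } u,\qquad u\psi\equiv\neg\psi\ \text{ for odd } u. \tag{1}$$

Here $\equiv$ is equivalence in all structures, so such replacements preserve models. The *word of a modal atom* lists the modalities from the root of the formula down to the atom, its own included.

**Definition 2.2** *Let $W$ be a prefix-closed set of words. An instance of $\mathrm{ENT}(F,W)$ consists of a theory $\Sigma\subseteq\mathcal L_M(F)$, all of whose modal atoms have their words in $W$, and any query $\varphi\in\mathcal L_M(F)$. The question is whether $\Sigma\models_{\rm MBNF}\varphi$. The set of* contexts *of $W$ is $C=\{u: uB\in W\}$.*

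Inputs are assumed to obey the restriction, so $W$ need not be decidable.

**Example 2.3** Depth at most one corresponds to $W=\{\varepsilon,B,N\}$, for which $C=\{\varepsilon\}$. The formula $not(not\,Bp\wedge not\,Bq)$ uses the words $N$, $NN$ and $NNB$. By (1) it is equivalent to $Bp\vee Bq$. Thus nesting can replace a missing connective, and the two restrictions interact. □

We call $F$ *unary* if each member depends on at most one argument. A non-unary $F$ is

- *conjunctive* if each member is constant or a conjunction of some of its arguments;
- *disjunctive* if the same holds with disjunction;
- *affine* if each member is affine over $GF(2)$;
- *monotone* if all members are monotone, but $F$ is neither conjunctive nor disjunctive;
- *complete* otherwise.

Every $F$ has exactly one of these six types. The next lemma is standard in classifications of this kind (cf. Lewis, 1979; Creignou et al., 2012). It lets us use the listed connectives at linear cost.

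**Lemma 2.4** *The following have definitions in $\mathcal L(F)$ in which each argument occurs once: $\wedge$ for conjunctive $F$; $\vee$ for disjunctive $F$; $\oplus,\neg$ for affine $F$; $\wedge,\vee$ for monotone $F$; and $\wedge,\vee,\neg$ for complete $F$.*

*Proof.* A monotone function that is neither constant nor a conjunction has a maximal false point with at least two zeros. Fixing all coordinates but these two gives $\vee$. The dual argument gives $\wedge$. A non-monotone function restricts to $\neg$, and a non-unary affine function restricts to $\oplus$ or its negation.

For a non-affine function, take a monomial of least degree $\geq2$ in its polynomial over $GF(2)$. Set the variables outside it to 0, and all but two inside it to 1. The result is $\wedge$ up to negations of the arguments and of the value. □

## 3. Reasoning in Fragments of MBNF

### 3.1 Characterizing Models

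A subformula is *signed* if every connective above it is a monotone function or $\neg$. It is then *positive* or *negative* according as the number of $\neg$'s and $not$'s above it is even or odd. A structural induction gives the following.

**Lemma 3.1** *Let $M'\subseteq M''$. If all $B$-atoms of $\sigma$ are negative, then $(I,M',M)\models\sigma$ implies $(I,M'',M)\models\sigma$. If all are positive, the reverse implication holds.*

A *labeling* $\lambda$ assigns truth values to modal atoms. The objective formula $\psi[\lambda]$ results from $\psi$ by replacing its strict modal atoms with their values. A pair $(M_b,M_n)$ *induces* the labeling $\lambda$ that records the actual values, and then $(I,M_b,M_n)\models\psi$ iff $I\models\psi[\lambda]$. Given $\Sigma$, let

$$ob(\lambda)=\{\psi[\lambda]: B\psi\text{ is a modal atom of }\Sigma\text{ labeled true}\}.$$

The next two statements restate results of Rosati (1999, Theorem 4.7, Lemma 4.14, Theorem 5.2 and Section 6) for arbitrary connectives.

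**Lemma 3.2** *Let $(M',M)$ induce $\lambda$ on $\Sigma$, and let $M''=Mod(ob(\lambda))$. Then $M'\subseteq M''$, and $(M'',M)$ induces $\lambda$ on $\Sigma$. In particular, if $(I,M)$ is a model and $(M,M)$ induces $\lambda$, then $M=Mod(ob(\lambda))$.*

*Proof.* The inclusion is immediate. For the labeling, use induction on depth. A true $B$-atom stays true by the definition of $M''$, a false one keeps its counterexample, and $not$ ranges over the same set. The last claim follows from Definition 2.1. □

**Proposition 3.3** *$\mathrm{ENT}(F,W)$ is in $\Pi_3^p$. It is in $\Pi_2^p$ if $F$ is affine, conjunctive or disjunctive.*

*Proof.* By Lemma 3.2, non-entailment holds iff there are $I$ and $\lambda$ such that, with $M=Mod(ob(\lambda))$:

1. $M\ne\emptyset$, and $(I,M,M)$ satisfies $\Sigma$ but not $\varphi$;
2. for all $J$ and $\lambda'$, if $M'=Mod(ob(\lambda'))\supsetneq M$, then $(J,M',M)\not\models\Sigma$.

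Non-emptiness, inclusion and satisfaction can be decided by polynomially many implication tests in $\mathcal L(F)$, evaluating modal atoms from the inside out. These tests are in coNP. They are in P for unary, affine, conjunctive and disjunctive $F$, by Gaussian elimination or subsumption. □

### 3.2 Reasoning with Restricted Signs

**Lemma 3.4** *Let $\Sigma=\{B\delta:\delta\in\Delta\}\cup\Sigma'$, where $\Delta$ is objective and all $B$-atoms of $\Sigma'$ are negative. Let $M^*=Mod(\Delta)$. Then $\Sigma\models_{\rm MBNF}\varphi$ iff $M^*=\emptyset$ or $\Sigma[\lambda]$ propositionally implies $\varphi[\lambda]$, where $\lambda$ is induced by $(M^*,M^*)$.*

*Proof.* If $(I,M)$ is a model, then $M\subseteq M^*$, and $(I,M^*,M)\models\Sigma$ by Lemma 3.1. Hence $M=M^*$. Conversely, no proper superset of $M^*$ satisfies all the $B\delta$, so $(I,M^*)$ is a model whenever $(I,M^*,M^*)\models\Sigma$. □

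**Lemma 3.5** *Let $F$ be conjunctive or disjunctive. Entailment is in coNP for theories in which no formula has both a positive and a negative $B$-atom.*

*Proof.* Guess $I$ and $\lambda$, and check condition 1 in the proof of Proposition 3.3. The set $M$ is then defined by a list of positive clauses. For each such clause $c$, let $K_c$ be the world that makes exactly the symbols of $c$ false. We claim that $(I,M)$ fails to be a model iff $(\mathcal A,M\cup\{K_c\},M)\models\Sigma$ for some $c$. This condition can be tested in polynomial time.

*If part.* This holds because $K_c\notin M$.

*Only-if part.* Let $(J,M',M)\models\Sigma$ with $M'\supsetneq M$. By Lemma 3.2 we may assume that $M'$ is defined by monotone formulas, so it is closed upwards. Some world of $M'$ falsifies some clause $c$, and hence $K_c\in M'$.

By Lemma 3.1, the formulas whose $B$-atoms are positive hold in $(J,M\cup\{K_c\},M)$, and the others hold in $(I,M\cup\{K_c\},M)$. Since the connectives are monotone, all of them hold with the initial world $\mathcal A$. □

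### 3.3 Reasoning in Tame Theories

We now identify nested theories for which minimality can be checked on a few explicitly listed worlds.

**Definition 3.6** *A modal atom is* $r$-narrow *if its scope is a conjunction of one or more formulas, each having at most $r$ strict modal atoms that contain $B$. A theory is* $r$-tame *if each of its modal atoms is $r$-narrow or has a negative scope.*

**Example 3.7** A theory in which $B$ never lies under a modality is 0-tame. This covers all flat theories. A theory of any depth is 3-tame if every scope is a conjunction of clauses of at most three members, each a possibly negated symbol or modal atom. □

Fix an $r$-tame theory $\Sigma$ and a query $\varphi$, of total size $n$. The *tests* of a labeling $\lambda$ are

1. the formulas $\psi[\lambda]$, where $\psi$ is a scope in $\Sigma$ or $\varphi$;
2. the formulas $\chi[\mu]$, where $\chi$ is a conjunct of the scope of an $r$-narrow atom of $\Sigma$, and $\mu$ agrees with $\lambda$ on the modal atoms not containing $B$.

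There are fewer than $2^{r+1}n$ tests. Suppose $(M,M)$ induces $\lambda$. A *core* of $M$ is a non-empty $M_0\subseteq M$ such that every test of $\lambda$ true throughout $M_0$ is true throughout $M$. Choosing one counterexample per test, as in the small model argument for S5 (Ladner, 1977), gives a core of at most $2^{r+1}n$ worlds.

**Lemma 3.8** *Let $M_0$ be a core of $M$, and let $M_0\subseteq M_1\subseteq M$.*

*(i) The pairs $(M_1,M_1)$ and $(M,M)$ induce the same labeling $\lambda$ on $\Sigma$ and $\varphi$.*

*(ii) For every world $J$ and set of worlds $S$, if $(J,M_1\cup S,M_1)\models\Sigma$, then $(J,M\cup S,M)\models\Sigma$.*

*Proof.* Part (i) follows by induction on depth, using the tests of the first kind.

For (ii), let $(M_1\cup S,M_1)$ induce $\mu_1$ and let $(M\cup S,M)$ induce $\mu$. A modal atom not containing $B$ depends only on the second set of a pair. By (i), both labelings therefore agree with $\lambda$ on such atoms.

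We show by induction on the subformula $\psi$ of $\Sigma$ that $\psi[\mu_1]$ implies $\psi[\mu]$ if $\psi$ is positive, that the reverse holds if $\psi$ is negative, and that both hold if $\psi$ is unsigned. This proves (ii), because the members of $\Sigma$ are positive. Symbols, constants and connectives are immediate, since the arguments of a connective that is neither monotone nor $\neg$ are unsigned.

Consider a modal atom with scope $\psi$, ranging over $T_1$ in the first pair and over $T$ in the second. Then $M_0\subseteq T_1\subseteq T$ and $T\setminus T_1\subseteq M$. Let $U_1$ say that $\psi[\mu_1]$ holds throughout $T_1$, and let $U$ say that $\psi[\mu]$ holds throughout $T$. For either modality, we need $U_1\Rightarrow U$ if $\psi$ is positive, $U\Rightarrow U_1$ if it is negative, and both if it is unsigned.

The negative case follows from the induction hypothesis and $T_1\subseteq T$. In the other cases the atom is $r$-narrow, so $\psi[\mu_1]$ is a conjunction of tests. It therefore holds throughout $T_1$ iff it holds throughout $T$, and the induction hypothesis finishes the proof. □

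---

**Algorithm** Tame-Not-Entails$(\Sigma,\varphi)$

**Return** true iff there are a world $I$ and a non-empty set $M_0$ of at most $2^{r+1}n$ worlds such that the following hold, where $\lambda$ is induced by $(M_0,M_0)$ and $M=Mod(ob(\lambda))$:

(a) $(I,M_0,M_0)$ satisfies $\Sigma$ but not $\varphi$;

(b) every $K\in M$ satisfies every test of $\lambda$ that is true throughout $M_0$;

(c) $(J,M_0\cup R\cup S,M_0\cup R)\not\models\Sigma$ for all worlds $J$ and all sets $R,S$ of at most $n$ worlds with $R\subseteq M$, $S\neq\emptyset$ and $S\cap M=\emptyset$.

---

Figure 1: Algorithm Tame-Not-Entails.

**Theorem 3.9** *For $r$-tame $\Sigma$, the algorithm in Figure 1 returns true iff $\Sigma\not\models_{\rm MBNF}\varphi$. Consequently, for fixed $F$ and $r=O(\log n)$, entailment from $r$-tame theories is in $\Pi_2^p$.*

*Proof. If part.* Let $(I,M)$ be a model falsifying $\varphi$, and let $M_0$ be a core of the required size. By Lemmas 3.8(i) and 3.2, the algorithm recovers this same $M$, and (a) and (b) hold. By Lemma 3.8(ii), a violation of (c) would give $(J,M\cup S,M)\models\Sigma$, contrary to Definition 2.1.

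*Only-if part.* We have $M_0\subseteq M$ by Lemma 3.2. By (b) and induction on depth, $(M,M)$ induces $\lambda$. So $(I,M,M)$ satisfies $\Sigma$ but not $\varphi$.

Suppose $(J,M',M)\models\Sigma$ with $M'\supsetneq M$, and let $(M',M)$ induce $\mu$. Pick one world of $M'\setminus M$. For each modal atom of $\Sigma$, with scope $\psi$, also pick a world in its range that falsifies $\psi[\mu]$, if there is one. At most $n$ worlds are picked. Let $R$ consist of those in $M$, and $S$ of the others. By induction on depth, $(M_0\cup R\cup S,M_0\cup R)$ induces $\mu$ on $\Sigma$, which violates (c). Hence $(I,M)$ is a model.

For the complexity bound, membership in $M$ is tested by evaluating $ob(\lambda)$. When $r=O(\log n)$, all quantified objects have polynomial size, and (b) and (c) are universal conditions with polynomial-time checks. □

## 4. Complexity Results

Completeness refers to polynomial-time many-one reductions. The class $\Theta_2^p$ is polynomial time with logarithmically many NP queries. We prove the lower bounds first.

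We identify a truth assignment with its set of true literals, and write $\bar\ell$ for the complement of $\ell$. To remove negation we use the standard device of one new symbol $p_\ell$ per literal, as Creignou et al. (2012) do. Lemmas 4.1 and 4.3 also use the idea of saturation (Eiter & Gottlob, 1993).

**Lemma 4.1** *Deciding $\Sigma\models_{\rm MBNF}not\,\delta$ is $\Pi_3^p$-hard, even if $\delta\in\mathcal L(\{\wedge,\vee\})$, the theory $\Sigma$ uses only $\wedge$, $\vee$ and $B$, and only one modal atom of $\Sigma$ has a non-objective scope.*

*Proof.* We reduce from the truth of $\exists X\forall Y\exists Z\,\chi$, with $\chi$ in CNF and $Y\neq\emptyset$, to non-entailment. Put

$$\delta=\bigvee_{y\in Y}(p_y\wedge p_{\neg y}),\qquad a_\ell=B(\delta\vee p_\ell)\quad\text{for literals }\ell\text{ over }Y.$$

Obtain $\theta$ from the DNF of $\neg\chi$ by replacing each literal $\ell$ over $X\cup Z$ with $p_\ell$, and each literal $\ell$ over $Y$ with $a_\ell$. The theory $\Sigma$ consists of

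$$Bp_x\vee Bp_{\neg x},\qquad a_y\vee a_{\neg y},\qquad B(p_z\vee p_{\neg z}),\qquad B\delta\vee B\theta,$$

for $x\in X$, $y\in Y$ and $z\in Z$. For later use we prove correctness also under either or both of two changes:

- (V1) $B\theta$ is replaced by $\neg not\,\theta$;
- (V2) inside $\theta$, every $a_\ell$ is replaced by $\neg a_{\bar\ell}$.

For an assignment $\alpha$ to $X$, let

$$M_\alpha=Mod\big(\{\delta\}\cup\{p_\ell:\ell\in\alpha\}\cup\{p_z\vee p_{\neg z}:z\in Z\}\big).$$

Then $(M_\alpha,M)\models\Sigma$ for every $M$, because $B\delta$ makes all the $a_\ell$ true. A model falsifying $not\,\delta$ has its set of worlds contained in some $M_\alpha$, and hence equal to it. It therefore suffices to prove the following claim: some $M'\supsetneq M_\alpha$ has $(M',M_\alpha)\models\Sigma$ iff there is an assignment $\beta$ to $Y$ such that $\chi(\alpha,\beta,\gamma)$ is false for all assignments $\gamma$ to $Z$.

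*Only-if part.* For $\ell\in\alpha$, the atom $Bp_{\bar\ell}$ already fails in $M_\alpha$, so $M'\models Bp_\ell$. Thus any $K\in M'\setminus M_\alpha$ falsifies $\delta$. It follows that $\theta$, evaluated with the pair $(M',M_\alpha)$, holds throughout $M_\alpha$. This is so with or without (V1).

The world $K$ falsifies one of $p_y,p_{\neg y}$ for each $y$, so exactly one of $a_y,a_{\neg y}$ is true. This defines $\beta$, and shows that (V2) has no effect. Given $\gamma$, consider the world containing the $p_\ell$ for $\ell\in\alpha\cup\gamma$ and for all literals $\ell$ over $Y$. It belongs to $M_\alpha$, and there $\theta$ has the value of $\neg\chi(\alpha,\beta,\gamma)$.

*If part.* Let $K$ contain the $p_\ell$ for $\ell\in\alpha\cup\beta$ and for all literals $\ell$ over $Z$. Let $M'=M_\alpha\cup\{K\}$. Then $K$ falsifies $\delta$, and $a_\ell$ is true exactly for $\ell\in\beta$, so again (V2) has no effect. Each world of $M'$ includes $\{p_\ell:\ell\in\alpha\cup\gamma\}$ for some $\gamma$, and hence satisfies $\theta$ by monotonicity. Therefore $(M',M_\alpha)\models\Sigma$. □

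**Lemma 4.2** *For $F=\{\wedge,\vee\}$, entailment is $\Pi_2^p$-hard for flat theories without $not$, and coNP-hard for objective theories.*

*Proof.* Given $\exists X\forall Z\,\chi$ with $\chi$ in DNF, obtain $\theta$ from $\chi$ by replacing each literal $\ell$ with $p_\ell$. Let $\Sigma$ consist of all $Bp_x\vee Bp_{\neg x}$ and $B(p_z\vee p_{\neg z})$. The sets of worlds of its models are

$$Mod(\{p_\ell:\ell\in\alpha\}\cup\{p_z\vee p_{\neg z}:z\in Z\}),$$

one for each $\alpha$. By monotonicity, $\theta$ holds throughout this set iff $\chi(\alpha,\gamma)$ holds for all $\gamma$. So the quantified formula is true iff $\Sigma\not\models_{\rm MBNF}not\,\theta$.

For $X=\emptyset$, the objective theory $\{p_z\vee p_{\neg z}:z\in Z\}$ entails $\theta$ iff $\chi$ is valid. □

**Lemma 4.3** *For $F=\{\oplus,\neg\}$, entailment is $\Pi_2^p$-hard for flat theories without $not$.*

*Proof.* We reduce from $\exists X\forall Y\,\neg\chi$, where $\chi$ is a CNF with three literal positions per clause. Let $\ell_i$ be the literal at position $i$. The symbols are $q$, the members of $X$, all $p_\ell$, and one $e_i$ per position. Write $B_0\psi$ for $B\neg\psi$, and $\leftrightarrow$ for negated $\oplus$. The theory $\Sigma$ consists of:

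- (A1) $Bx\oplus B_0x$, for $x\in X$;
- (A2) $B_0(p_\ell\oplus q)\leftrightarrow B_0q$, for literals $\ell$ over $X\cup Y$;
- (A3) $B_0p_v\oplus B_0p_{\neg v}\oplus B_0q$, for $v\in X\cup Y$;
- (A4) $B(p_\ell\oplus\ell)\leftrightarrow B\ell$, for literals $\ell$ over $X$;
- (A5) $B_0(e_i\oplus q)\leftrightarrow B_0p_{\bar\ell_i}$, for each position $i$;
- (A6) $B_0e_i\oplus B_0e_j\oplus B_0e_k$, for each clause with positions $i,j,k$.

The query is $not\,\neg q$, which fails in a model iff $B_0q$ holds.

Let $K_\alpha$ agree with $\alpha$ on $X$ and make all other symbols false. Each $\{K_\alpha\}$ satisfies $\Sigma$. By (A1), (A2) and (A5), these are the only sets satisfying both $\Sigma$ and $B_0q$. It remains to show that some $M'\supsetneq\{K_\alpha\}$ satisfies $\Sigma$ iff $\alpha$ extends to an assignment satisfying $\chi$.

*Only-if part.* Since $M'$ is not a singleton, $B_0q$ fails in it. By (A3), $\gamma=\{\ell:M'\models B_0p_\ell\}$ is an assignment. By (A1), $\alpha$ holds throughout $M'$, so (A4) gives $\alpha\subseteq\gamma$.

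By (A6), each clause has a position $i$ such that $B_0e_i$ holds. Since $B_0q$ fails, so does $B_0(e_i\oplus q)$. Then (A5) gives $\bar\ell_i\notin\gamma$, so $\gamma$ satisfies the clause.

*If part.* Let $\gamma\supseteq\alpha$ satisfy $\chi$, and choose in each clause one position with a true literal. Let $M'$ contain all worlds in which

- $\alpha$ holds;
- $p_\ell$ is false for every $\ell\in\gamma$;
- $e_i$ is false for every chosen position $i$;
- $e_i$ has the value of $q$ whenever $\ell_i\notin\gamma$.

Then $M'\supsetneq\{K_\alpha\}$. In $M'$, the atoms $B_0q$ and $B_0(p_\ell\oplus q)$ fail, and $B_0p_\ell$ holds iff $\ell\in\gamma$. For $\ell$ over $X$, $B(p_\ell\oplus\ell)$ holds iff $\ell\in\alpha$. Finally, $B_0(e_i\oplus q)$ holds iff $\ell_i\notin\gamma$, and $B_0e_i$ holds iff $i$ is chosen. These values satisfy (A1)–(A6). □

For a set $T$ of clauses, let $T^B$ result from replacing each symbol $p$ with $Bp$. The next lemma transfers known facts about minimal models. Its second part is essentially the hardness of extending a set to a minimal transversal (Boros, Gurvich, & Hammer, 1998).

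**Lemma 4.4** *(i) Deciding $T^B\models_{\rm MBNF}not\,q$ is $\Pi_2^p$-hard.*

*(ii) For sets $T$ of positive clauses, deciding $T^B\models_{\rm MBNF}\bigvee_j not\,c_j$ is coNP-hard. Here the $c_j$ are symbols, and the query may equally be written $not\bigwedge_jc_j$.*

*Proof.* A set $M$ satisfies $T^B$ iff the world $\bigcap M$ satisfies $T$. So the sets of worlds of the models of $T^B$ are the sets $\{I:I\supseteq P\}$, where $P$ is an inclusion-minimal model of $T$. Part (i) is now the theorem of Eiter and Gottlob (1993) that deciding whether a symbol is false in all minimal models of a clause set is $\Pi_2^p$-complete.

For (ii), take a CNF $\chi$. Let $T$ contain $p_v\vee p_{\neg v}$ for each variable $v$, and $c_j\vee p_{\bar\ell}$ for each literal $\ell$ of the $j$-th clause. If $\gamma$ satisfies $\chi$, then the $p_\ell$ with $\ell\in\gamma$, together with all $c_j$, form a minimal model. Conversely, if a minimal model $P$ contains all $c_j$, then each clause has a literal $\ell$ with $p_{\bar\ell}\notin P$. No two of these literals are complementary, so $\chi$ is satisfiable. □

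We can now state the classification.

**Theorem 4.5** *Let $F$ be a finite set of Boolean functions, and let $W$ be a prefix-closed set of words with set of contexts $C$. The complexity of $\mathrm{ENT}(F,W)$ is as follows.*

| Type of $F$ | Condition on $C$ | Complexity |
|---|---|---|
| complete | $C=\emptyset$ | $\Theta_2^p$-complete |
| | $C=\{\varepsilon\}$ | $\Pi_2^p$-complete |
| | otherwise | $\Pi_3^p$-complete |
| monotone | no even word | coNP-complete |
| | an even word, and $C\subseteq\{\varepsilon\}\cup NB^*$ | $\Pi_2^p$-complete |
| | otherwise | $\Pi_3^p$-complete |
| affine | $C=\emptyset$ | in P |
| | otherwise | $\Pi_2^p$-complete |
| disjunctive | no even word | in P |
| | an even word, but no odd word | coNP-complete |
| | otherwise | $\Pi_2^p$-complete |
| conjunctive | all even words are in $B^*$ | in P |
| | for some $k\ge0$, an even and an odd word both begin with $B^kN$ | $\Pi_2^p$-complete |
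| | otherwise | coNP-complete |
| unary | any | in P |

*Proof.* We use (1) and Lemma 2.4 throughout. Given an even $u\in C$, a top-level atom $B\psi$ with objective scope can be written in the fragment as $uB\psi$. If $\neg$ is available, any $u\in C$ will do. We call this *padding*. When all connectives are monotone functions, a $B$-atom is positive iff its word is even. Upper bounds not discussed below come from Proposition 3.3.

*Complete $F$.* If $C=\emptyset$, apply Lemma 3.4 with $\Delta=\emptyset$. Each modal atom and the final implication require one satisfiability test. These tests form a tree, in which the answers at the children are substituted into the formula at the parent. Evaluating such a tree is in $\Theta_2^p$ (Gottlob, 1995).

For hardness, take formulas $\chi_1,\dots,\chi_{2m}$ whose satisfiable members form an initial segment. Deciding whether that segment has odd length is $\Theta_2^p$-hard (Wagner, 1987). The length is odd iff the empty theory entails $\bigvee_i(not\,\neg\chi_{2i-1}\wedge B\neg\chi_{2i})$.

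If $C=\{\varepsilon\}$, all theories are 0-tame, and Theorem 3.9 and Lemma 4.2 apply.

Otherwise $C$ contains a word $Bv$ or $Nv$. Use Lemma 4.1, with (V1) in the second case. Inside $\theta$, replace $a_\ell$ by $va_\ell$ if $v$ is even. If $v$ is odd, replace it by $va_{\bar\ell}$, which amounts to (V2). Pad the remaining atoms.

*Monotone $F$.* If there is no even word, Lemma 3.4 applies with $\Delta=\emptyset$. Its labeling is computable in polynomial time, because a monotone formula is valid iff it is true in the empty world. One implication test remains, so the problem is in coNP. Hardness is given by Lemma 4.2.

In the second row we have $\varepsilon\in C$, so Lemma 4.2 again gives hardness. Every modal atom with $B$ in its scope has its word in $NB^*$, and so has a negative scope. All theories are therefore 0-tame, and Theorem 3.9 applies.

In the third row, $C$ contains an even word and a word $u'v$ with $u'=B$ or $u'=NB^jN$. The formula $u'\theta$ is equivalent to $B\theta$ or to $\neg not\,\theta$, respectively. Use it in Lemma 4.1 in place of $B\theta$, treat the $a_\ell$ inside $\theta$ as in the complete case, and pad the remaining atoms. No connective other than $\wedge$ and $\vee$ is needed.

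*Affine $F$.* For $C=\emptyset$, Lemma 3.4 reduces entailment to affine implication tests. Otherwise, pad the theory of Lemma 4.3.

*Disjunctive $F$.* The upper bounds in the first two rows follow from Lemmas 3.4 and 3.5. An even word of $C$ expresses $Bp$, and an odd one expresses $\neg Bp$. Lemma 4.4 then gives both lower bounds.

*Conjunctive $F$.* Rewrite the connectives with $\wedge$, deleting ignored arguments. Working from the root, split conjunctions, distribute $B$ over $\wedge$, and delete $B$ in front of a modal atom. This gives, in polynomial time, an equivalent theory consisting of objective formulas, formulas $B\delta$ with $\delta$ objective, and formulas $not\,\psi$. Each of the last kind had a word $B^kN$ in the original theory.

In the first row, all $B$-atoms inside the formulas $not\,\psi$ are negative, and Lemma 3.4 applies. In the third row, no such formula has $B$-atoms of both signs, and Lemma 3.5 applies.

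For hardness, an even context $B^kNv$ has $v$ odd, and an odd context $B^kNv'$ has $v'$ even. Hence

$$B^k\,not\Big(\bigwedge_i vBp_i\wedge\bigwedge_j v'Bq_j\Big)\ \equiv\ \bigvee_iBp_i\vee\bigvee_j\neg Bq_j .$$

In the second row this expresses every clause of $T^B$. In the third row some even context contains $N$, so it expresses every positive clause. Apply Lemma 4.4.

*Unary $F$.* After deleting ignored arguments, (1) reduces each formula to $\delta$, $B\delta$, $\neg B\delta$, $not\,\delta$ or $\neg not\,\delta$, where $\delta$ is a literal or a constant. Lemma 3.4 applies. □

**Remark.** With unrestricted nesting, the classification also holds without truth constants, by a device like that of Creignou et al. (2012). Add $Bt$ to the theory for a new symbol $t$, and write $Bt$ for $\mathsf{true}$ and $not\,t$ for $\mathsf{false}$. These have the intended values in every structure $(J,M',M)$ with $M\subseteq M'$ that satisfies $Bt$. □

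## 5. Relating Nested Theories to Tame Theories

A gap between $\Pi_2^p$ and $\Pi_3^p$ rests on the assumption that the polynomial hierarchy does not collapse. No assumption is needed if translations must be *modular* in the sense of Imielinski (1987), that is, if they must stay correct when the same facts are added on both sides. Consider the following theory, of size $O(m)$:

$$\Sigma_m=\Big\{Bq\ \vee\ B\bigvee_{j=1}^m\big(z_j\oplus B(q\vee y_j)\big)\Big\}.$$

**Theorem 5.1** *Let $\Sigma'$ be an $r$-tame theory and $\varphi'$ a query, over any alphabet. Suppose that, for every objective $\delta$ over $z_1,\dots,z_m$,*

$$\Sigma_m\cup\{B\delta\}\models_{\rm MBNF}not\,q\quad\text{iff}\quad\Sigma'\cup\{B\delta\}\models_{\rm MBNF}\varphi'.$$

*Then the total size $n$ of $\Sigma'$ and $\varphi'$ is at least $2^{m-r-1}$.*

*Proof.* We first show that the entailment on the left fails iff $\delta$ is valid. If $\delta$ is unsatisfiable, there are no models. Otherwise the only candidate for a countermodel is $M^*=Mod(q\wedge\delta)$.

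A set $M'\supsetneq M^*$ satisfying $B\delta$ falsifies $Bq$. It satisfies $\Sigma_m$ iff the vector of values of the atoms $B(q\vee y_j)$, read as an assignment to the $z_j$, falsifies $\delta$. Any given vector is obtained by adding to $M^*$ one world that satisfies $\neg q\wedge\delta$ and gives those values to the $y_j$. So $M^*$ yields a model iff $\delta$ is valid.

Taking $\delta=\mathsf{true}$, we obtain a model $(I,M)$ of $\Sigma'$ that falsifies $\varphi'$. If $n<2^{m-r-1}$, then $M$ has a core $M_0$ with fewer than $2^m$ worlds. Let $\delta$ be satisfied by exactly those assignments to the $z_j$ that occur in $M_0$. Then $\delta$ is not valid. Put $M_1=M\cap Mod(\delta)$.

By Lemma 3.8(i), $(I,M_1,M_1)$ satisfies $\Sigma'\cup\{B\delta\}$ but not $\varphi'$. Suppose $(J,M_1\cup S,M_1)$ satisfies this theory, with $S$ non-empty and disjoint from $M_1$. Then $S\subseteq Mod(\delta)$, so $S$ is disjoint from $M$. By Lemma 3.8(ii), $(J,M\cup S,M)\models\Sigma'$, which is impossible. Thus $(I,M_1)$ is a countermodel on the right, while the entailment on the left holds. This is a contradiction. □

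Lifschitz's (1994) embedding of default logic and Rosati's (1999) embedding of autoepistemic logic produce 0-tame theories, and represent a fact $\delta$ by $B\delta$. The bound $2^{m-1}$ therefore applies to the images of both.

## 6. Conclusions

We have refined the $\Pi_3^p$-completeness of propositional MBNF in three ways:

- every fragment given by a finite set of connectives and a prefix-closed set of nesting words is in P or complete for coNP, $\Theta_2^p$, $\Pi_2^p$ or $\Pi_3^p$, and the case is determined by the type of the connectives and the contexts allowed for $B$;
- entailment from $O(\log n)$-tame theories is in $\Pi_2^p$ at any depth, whereas one non-tame modal atom in a negation-free theory suffices for $\Pi_3^p$-hardness;
- for fixed $r$, modular translations of MBNF into $r$-tame theories need exponential size.

We have not located the polynomial cases within P. It also remains to classify the fragments in which the nesting of the query is restricted as well.
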